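# Phantom Models: When Does a Büchi Automaton Accept All Models of Its LTL Beliefs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In belief contraction for *linear temporal logic* (LTL), a Büchi automaton stands for the set of all formulae that hold on its language. We ask whether these formulae, taken together, describe that language. They need not: a rejected trace can satisfy every one of them. Such *phantom models* can appear after one Dalal contraction of a single formula. We show that an automaton has no phantoms, i.e., that its language is axiomatised by a possibly infinite set of LTL formulae, exactly when the language is defined by finitely many rules *"after every prefix in the regular set $U$, the formula $\varphi$ holds"*. For non-empty languages and metric distances, this is also the exact condition under which a Büchi-Mealy automaton can rank traces by their distance to the models. Deciding the condition is PSPACE-complete, for deterministic and nondeterministic automata alike. Finally, automata with disjoint languages can share a model. Deciding whether $m$ automata share a model is PSPACE-complete for each fixed $m\ge 2$, and EXPSPACE-complete when $m$ is part of the input. The lower bounds treat the atomic propositions as part of the input.

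## 1 Introduction

In *belief change* [1], the beliefs of an agent form a theory, and *contraction* removes a formula from it. To compute contractions, one needs finite descriptions of theories. For LTL, Klumpp and Ribeiro [12] use Büchi automata: an automaton describes its *support*, the set of formulae true on all accepted traces. Contraction then adds to the automaton the most plausible traces that violate the unwanted formula.

Gaißer, Klumpp and Ribeiro [8] supply several notions of plausibility for this purpose. One of them extends Dalal's approach [4] and ranks each trace by its distance to the current beliefs. Their definition measures the distance to the traces that *satisfy the support*, while their construction measures the distance to the traces that *the automaton accepts*. This raises the question we study: **when are these two sets the same?** Equivalently, which ω-regular languages can be axiomatised in LTL, if infinitely many axioms are allowed?

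For a single axiom the answer is classical. Wolper [17] observed that no formula expresses *"$p$ holds at every even position"*, and definability by one formula is decidable through aperiodicity (see [6]). Yet Wolper's property is axiomatised by $p,\mathbf X^2p,\mathbf X^4p,\dots$ By contrast, we will see that *"$p$ holds at some even position"* has no axiomatisation at all.

The closest earlier work is on *separation*. Place and Zeitoun [14] decide whether one first-order sentence can hold throughout one regular language and fail throughout another, for finite and infinite words. Their result reproves and extends Henckell's theorem on pointlike sets [9, 10], which is our main external tool. Our problem differs in that each rejected trace may be excluded by its own formula. To our knowledge, it has not been considered before.

*Contributions and roadmap.* Section 2 collects the background. Section 3 introduces phantom models and determines their effect on distance rankings. The main results follow in two sections:

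- Section 4 characterises the axiomatisable ω-regular languages by finite sets of rules (Theorem 17), and shows that recognising them is PSPACE-complete (Theorem 22).
- Section 5 determines the complexity of deciding whether several belief states have a common model (Theorem 27).

Section 6 concludes. Three lemmas are sketched in the text and proved in full in the appendix.

## 2 LTL, Büchi Automata and First-Order Logic

Let $AP$ be a finite non-empty set of atomic propositions and $\Sigma=\mathcal P(AP)$. A *trace* is an element of $\Sigma^\omega$, with positions numbered from $0$. We use LTL with the operators $\mathbf X,\mathbf U,\mathbf F,\mathbf G$, and write $\|\varphi\|$ for the set of traces satisfying $\varphi$. The other traces are the *contra-traces* of $\varphi$.

A Büchi automaton $A=(Q,\Sigma,\Delta,Q_0,R)$ accepts the set $\mathcal L(A)$ of traces that have a run from $Q_0$ visiting the recurrence states $R$ infinitely often. These *ω-regular* languages are closed under Boolean operations and projection. Two of them coincide if they contain the same *ultimately periodic* traces $uv^\omega$ [2]. Each ultimately periodic trace is the only trace of some formula [12]. In decision problems, $AP$ is part of the input and transitions are listed explicitly.

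For $k\geq1$, write $x\equiv_k y$ if the words $x,y$ satisfy the same sentences of first-order logic with order (FO) up to quantifier rank $k$.

**Proposition 1** (see [6, 15, 16]).

1. *A set of traces is LTL-definable iff it is FO-definable.*
2. *The relation $\equiv_k$ has finitely many classes, each FO-definable, and $\equiv_{k+1}$ refines it.*
3. *If $x_i\equiv_k y_i$ for all $i$, then $x_1x_2\cdots\equiv_k y_1y_2\cdots$, for finite and infinite products.*
4. *$x^m\equiv_k x^{m+1}$ for all finite $x$ and all $m\ge2^k$.*

An $\equiv_k$-class $E\subseteq\Sigma^+$ is *idempotent* if $EE\subseteq E$. The next fact is well known (cf. [16]).

**Lemma 2.** *If $E$ is an idempotent class and $u\in\Sigma^*$, then $uE^\omega$ is LTL-definable.*

*Proof.* A fixed prefix can be described with $\mathbf X$, so let $u$ be empty. We claim that $\sigma\in E^\omega$ iff for infinitely many $i$ there is $j>i$ with $\sigma[0,i),\sigma[i,j)\in E$. This is an FO condition, and it is clearly necessary. Conversely, choose such positions $i_1<j_1<i_2<j_2<\cdots$. Both $\sigma[i_n,j_n)$ and $\sigma[0,j_n)$ lie in $E$. Appending $\sigma[j_n,i_{n+1})$ gives $\sigma[i_n,i_{n+1})\equiv_k\sigma[0,i_{n+1})\in E$. ∎

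The subsets of a finite semigroup $S$ form a semigroup under elementwise product. Write $T^\pi$ for the unique idempotent power of $T$, and put
$$T^\sharp=\bigcup_{j\ge0}T^\pi T^j .$$
Then $T^\sharp T=T^\sharp=T^\sharp T^\sharp$. Let $\mathrm{Sat}_0$ consist of the singletons. Let $\mathrm{Sat}_{i+1}$ consist of all products of sets $T$ and $T^\sharp$ with $T\in\mathrm{Sat}_i$, and let $\mathrm{Sat}=\bigcup_i\mathrm{Sat}_i$.

**Theorem 3** (Henckell [9]; see [10, Theorem 2.3], and [14] for the logical form). *For every morphism $h:\Gamma^+\to S$ from a finite alphabet $\Gamma$ onto a finite semigroup, there is a $k$ such that the image of each $\equiv_k$-class is contained in a member of $\mathrm{Sat}$.*

## 3 Phantom Models in LTL Contraction

The *support* $\mathcal S(A)$ is the set of formulae satisfied by all traces in $\mathcal L(A)$ [12]. We pass from this theory back to traces.

**Definition 4** (Phantoms). A *model* of $A$ is a trace that satisfies all of $\mathcal S(A)$. The set of models is $\mathrm{Mod}(A)$. A *phantom* is a model outside $\mathcal L(A)$, and $A$ is *exact* if it has no phantom. A language is *axiomatisable* if it equals $\bigcap_{\varphi\in\Phi}\|\varphi\|$ for some set $\Phi$ of formulae.

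**Observation 5.**

1. *$\tau\in\mathrm{Mod}(A)$ iff for each $k$ some $\sigma\in\mathcal L(A)$ has $\sigma\equiv_k\tau$.*
2. *No phantom is ultimately periodic. Hence $\mathcal S(A)$ determines $\mathcal L(A)$.*
3. *$A$ is exact iff $\mathcal L(A)$ is axiomatisable iff $\mathrm{Mod}(A)$ is ω-regular.*

*Proof.* A trace is a model iff every LTL-definable set containing it meets $\mathcal L(A)$. This gives (1) and (2). Any axiomatisation of $\mathcal L(A)$ is contained in $\mathcal S(A)$, which gives the first equivalence in (3). The second follows from (2). ∎

**Example 6.** Let $r$ mean *"it rains"* and $s$ mean *"it snows"*. Let $L_{\rm ev}$ say *"it never snows, and it rains on some even day"*. Let $\tau_0$ be the snow-free trace with rain exactly on the days $1,3,7,15,\dots$, so that $\tau_0\notin L_{\rm ev}$. For each $k$, it has a dry spell of at least $2^k$ days. Lengthening that spell by one day gives an $\equiv_k$-equivalent trace in $L_{\rm ev}$. So $\tau_0$ is a phantom of every automaton for $L_{\rm ev}$.

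We recall the distance-based contraction of [8, Section 5]. Let $\mathcal K=\mathcal S(A)$ with $\mathcal L(A)\neq\emptyset$, and let $d$ be a metric on $\Sigma$. For instance, the *Dalal distance* counts the propositions on which two letters differ. Put $d_\infty(\tau,\sigma)=\max_i d(\tau[i],\sigma[i])$. The ranking $\prec_d^{\mathcal K}$ prefers traces $\tau$ with a smaller value of
$$\min\{\,d_\infty(\tau,\sigma)\mid\sigma\in\mathrm{Mod}(A)\,\}.$$
Contracting a non-tautological $\varphi\in\mathcal K$ keeps those beliefs that hold on all best contra-traces of $\varphi$.

An agent cannot avoid phantoms by starting from a finite belief base.

**Example 7.** Let $\psi=s\wedge\mathbf G(s\leftrightarrow\mathbf X\neg s)\wedge\mathbf F(r\wedge s)$. An automaton for $\|\psi\|$ is exact. Contract $\mathbf Fs$ using the Dalal distance. A snow-free trace has distance $1$ from $\|\psi\|$ if it has rain on an even day, and distance $2$ otherwise. So the result is the support of an automaton for $\|\psi\|\cup L_{\rm ev}$, and $\tau_0$ is a phantom of this automaton.

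A *Büchi-Mealy automaton* (BMA) is a Büchi automaton over $\Sigma\times\Sigma$, read as a relation on traces.

**Proposition 8.** *Let $\mathcal L(A)\neq\emptyset$, $\mathcal K=\mathcal S(A)$, and let $d$ be a metric. Then $\prec_d^{\mathcal K}$ is recognised by a BMA iff $A$ is exact.*

*Proof.* The maximal traces of the ranking form $\mathrm{Mod}(A)$. The maximal traces of a BMA relation form the complement of a projection, so they are ω-regular. Observation 5 then gives exactness. Conversely, [8, Section 5] constructs a BMA that ranks traces by their distance to $\mathcal L(A)$. ∎

In [8], the existence of a BMA for $\prec_d^{\mathcal K}$ is stated without the assumption of exactness. That statement is correct if distances are measured to $\mathcal L(A)$, as in its proof. The two readings can give different contractions.

**Example 9.** Let $\mathcal L(A)=L_{\rm ev}$. Contract a formula whose only contra-traces are $\tau_1=\emptyset^\omega$ and $\tau_2=(\{s\}\emptyset)^\omega$. Under both readings, $\tau_1$ has Dalal distance $1$. The trace $\tau_2$ has distance $2$ from $\mathcal L(A)$, but distance $1$ from the phantom $\tau_0$. So the belief $\mathbf G\neg s$ survives if we measure to $\mathcal L(A)$, and is lost if we measure to $\mathrm{Mod}(A)$.

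## 4 On Characterising and Deciding Exactness

Since phantoms are never ultimately periodic, the usual search for a lasso cannot find them. We develop another kind of finite witness, and derive both the characterisation and the algorithm from it.

### 4.1 Profiles

Fix $A$. A *profile* is a $Q\times Q$ matrix with entries in $\{0,1,2\}$. Entries are added by $\max$. Their product is $0$ if a factor is $0$, and is their maximum otherwise.

For $x\in\Sigma^+$, let $h(x)(q,q')$ be $2$ if some $x$-path from $q$ to $q'$ uses a transition into $R$. Let it be $0$ if there is no $x$-path from $q$ to $q'$, and $1$ otherwise. Then $h$ is a morphism onto a finite semigroup $S$. For a set $T$ of profiles, $\bigvee T$ is its entrywise maximum. For $W\subseteq\Sigma^+$, let $\rho(W)=\bigvee h(W)$. By distributivity, $\bigvee$ and $\rho$ preserve products.

Let $X_u$ be the set of states reachable from $Q_0$ on $u$. For $X\subseteq Q$, put $XM=\{q'\mid M(q,q')>0\text{ for some }q\in X\}$. A profile $M$ *accepts from* $X$ if there are states $q_0\in X,q_1,q_2,\dots$ such that $M(q_j,q_{j+1})$ is always positive and infinitely often $2$. If $\rho(W_j)=M$ for all $j$, then
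$$uW_1W_2\cdots\text{ meets }\mathcal L(A)\quad\iff\quad M\text{ accepts from }X_u.\tag{$*$}$$
From left to right, record the states of an accepting run between the factors. From right to left, choose in each $W_j$ a word attaining the required entry.

Put $M^\sharp=\bigvee_{j\ge0}M^\pi M^j$, so that $\bigvee(T^\sharp)=(\bigvee T)^\sharp$. Let $\mathcal M_i=\{\bigvee T\mid T\in\mathrm{Sat}_i\}$ and $\mathcal M=\bigcup_i\mathcal M_i$. Let $\mathrm{Pairs}$ be the set of componentwise products of pairs
$$(M,M)\quad\text{and}\quad(M^\pi,M^\sharp),\qquad M\in\mathcal M .$$
A non-empty set $W$ of words *$k$-realises* $M$ if it lies in one $\equiv_k$-class and $\rho(W)=M$.

**Lemma 10.** *For all $(P,P')\in\mathrm{Pairs}$ and all $k$, there are $W\subseteq W'$ that $k$-realise $P$ and $P'$ respectively.*

*Proof.* Singletons realise the members of $\mathcal M_0$, and products of sets realise products. Suppose $W$ realises $M$, and choose $m\ge2^k$ with $M^m=M^\pi$. By Proposition 1, $W^m$ realises $M^\pi$ and its superset $\bigcup_{j\ge m}W^j$ realises $M^\sharp$. By induction, every member of $\mathcal M$ is realised. The same construction then handles the generating pairs and their products. ∎

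The next lemma builds models, and the one after it decomposes them.

**Lemma 11.** *Let $q\in X_u$, and let $M$ accept from $\{q\}$. For each $k$, let $W_k$ $k$-realise $M$, and let $z_k\in W_k$ label a loop at $q$. Then $uz_1z_2\cdots\in\mathrm{Mod}(A)$.*

*Proof.* We have $q\in X_{uz_1\cdots z_k}$. By $(*)$, some trace in $uz_1\cdots z_kW_{k+1}W_{k+2}\cdots$ is accepted. By Proposition 1, it is $\equiv_k$-equivalent to $uz_1z_2\cdots$. ∎

Let $k_A$ be the number that Theorem 3 provides for $h$.

**Lemma 12.** *Every trace $\tau$ has a factorisation $ux_1x_2\cdots$ such that all $x_j$ lie in one idempotent $\equiv_{k_A}$-class $E$, all $x_j$ have one idempotent profile $e$, and $X_ue=X_u$. For such a factorisation:*

1. *$e\in h(E)\subseteq T$ for some $T\in\mathrm{Sat}$;*
2. *$\tau\in\mathcal L(A)$ iff $e$ accepts from $X_u$;*
3. *if $\tau\in\mathrm{Mod}(A)$, then $\rho(E)$ accepts from $X_u$.*

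*Proof.* Colour each pair $i<j$ by the profile and class of $\tau[i,j)$. Ramsey's theorem gives a homogeneous set $i_0<i_1<\cdots$. Take $u=\tau[0,i_1)$ and $x_j=\tau[i_j,i_{j+1})$. Since $u$ ends in a factor of profile $e$, we have $X_ue=X_u$.

Item (1) is Theorem 3, and (2) is $(*)$. For (3), the set $uE^\omega$ is LTL-definable and contains a model. It therefore meets $\mathcal L(A)$, and $(*)$ applies. ∎

**Observation 13.** *Let $e$ be idempotent with $Xe=X$, and let $M\ge e$ accept from $X$. Then $M$ accepts from $\{q\}$ for some $q\in X$ with $e(q,q)>0$.*

*Proof.* Let $M$ accept from $\{q_0\}\subseteq X$. Follow $e$-predecessors of $q_0$ inside $X$ until a state $q$ repeats. Idempotence gives $e(q,q)>0$ and $e(q,q_0)>0$. ∎

### 4.2 Certificates for Phantoms

**Definition 14** (Gaps). A *gap* is a triple $(u,e,T)$ with $e\in T\in\mathrm{Sat}$, $e$ idempotent and $X_ue=X_u$, such that $\bigvee T$ accepts from $X_u$ but $e$ does not.

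A gap involves a *set* of profiles, which can be exponentially large. We show that two profiles suffice.

**Definition 15** (Certificates). A *certificate* consists of a word $u$, a state $q\in X_u$ and a pair $(P,P')\in\mathrm{Pairs}$ such that $P(q,q)>0$, $P$ does not accept from $X_u$, and $P'$ accepts from $\{q\}$.

**Lemma 16.** *$A$ has a phantom iff it has a gap iff it has a certificate.*

*Proof.* Lemma 12 turns a phantom into a gap.

Given a gap $(u,e,T)$, keep $u$ and $e$ fixed and choose $T\in\mathrm{Sat}_i$ with $i$ minimal such that the triple is a gap. Then $i>0$, as otherwise $T=\{e\}$. Write $T=T_1\cdots T_m$, where each $T_j$ is $G_j$ or $G_j^\sharp$ for some $G_j\in\mathrm{Sat}_{i-1}$. Write $e=e_1\cdots e_m$ with $e_j\in T_j$.

Replace each factor $G_j^\sharp$ by a set $G_j^\pi G_j^{\ell_j}$ that contains $e_j$. The resulting product $\tilde T$ belongs to $\mathrm{Sat}_{i-1}$ and still contains $e$. By minimality of $i$, the profile $P=\bigvee\tilde T$ does not accept from $X_u$. With $P'=\bigvee T$ we have $(P,P')\in\mathrm{Pairs}$, because
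$$(M^\pi M^\ell,M^\sharp)=(M^\pi,M^\sharp)(M,M)^\ell .$$
Observation 13 gives $q\in X_u$ such that $P'$ accepts from $\{q\}$ and $P(q,q)\ge e(q,q)>0$. This is a certificate.

Finally, given a certificate, take $W_k\subseteq W_k'$ from Lemma 10 for each $k$. Since $P(q,q)>0$, some $z_k\in W_k$ labels a loop at $q$. The trace $uz_1z_2\cdots$ is rejected, by $(*)$ applied to the sets $W_k$. It is a model, by Lemma 11 applied to the sets $W_k'$. ∎

### 4.3 A Normal Form for Axiomatisable Languages

A *rule* $[U]\varphi$ consists of a regular set $U\subseteq\Sigma^*$ and an LTL formula $\varphi$. A trace satisfies the rule if, whenever it is written as $u\sigma$ with $u\in U$, we have $\sigma\models\varphi$. This is the box modality of linear dynamic logic (cf. [5]), used once and outermost. Wolper's property is $[(\Sigma\Sigma)^*]\,p$.

**Theorem 17.** *For a Büchi automaton $A$ with language $L$, the following are equivalent:*

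1. *$A$ is exact;*
2. *$L$ is axiomatisable in LTL;*
3. *$L$ is defined by a finite conjunction of rules.*

*In (3), one rule for each residual $u^{-1}L=\{\sigma\mid u\sigma\in L\}$ suffices.*

*Proof.* Observation 5 gives (1) ⇔ (2). For (3) ⇒ (2), let the formula $\beta_u$ say that the trace starts with $u$. The rule $[U]\varphi$ is axiomatised by the formulae $\beta_u\to\mathbf X^{|u|}\varphi$ for $u\in U$.

For (1) ⇒ (3), note that $X_u$ determines $u^{-1}L$. So there are finitely many residuals $\Lambda$, and each set $U_\Lambda=\{u\mid u^{-1}L=\Lambda\}$ is regular. By Lemma 2, there is a formula $\varphi_\Lambda$ with
$$\|\neg\varphi_\Lambda\|=\bigcup\{\,E^\omega\mid E\text{ an idempotent }\equiv_{k_A}\text{-class},\ E^\omega\cap\Lambda=\emptyset\,\}.$$
Every trace of $L$ satisfies all rules $[U_\Lambda]\varphi_\Lambda$.

Let $\tau\notin L$, and take $u,e,E,T$ from Lemma 12. Then $e$ does not accept from $X_u$. By Lemma 16 there is no gap, so $\bigvee T$ does not accept from $X_u$ either, nor does $\rho(E)\le\bigvee T$. By $(*)$, $E^\omega$ is disjoint from $\Lambda=u^{-1}L$. Since $\tau\in uE^\omega$, it violates $[U_\Lambda]\varphi_\Lambda$. ∎

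Thus finitely many formulae, invoked after suitable prefixes, can replace any infinite axiomatisation of an ω-regular language. Although LTL is not compact, we obtain a compactness theorem for *prefix-independent* languages, those with $u^{-1}L=L$ for all $u$.

**Corollary 18.** *A prefix-independent ω-regular language is axiomatisable iff a single LTL formula defines it.*

*Proof.* The only rule constructed above is $[\Sigma^*]\varphi_L$, which says $\mathbf G\varphi_L$. ∎

The obvious axiomatisable languages are the LTL-definable ones and the *safety* languages, in which every excluded trace has a prefix with no continuation in the language. Rules express more than combinations of these.

**Example 19.** Let $L$ be defined by $[(\Sigma\Sigma)^*](r\to\mathbf Fs)$. Its snow-free part is a variant of Wolper's property, so $L$ is not LTL-definable. Every residual of $L$ has $L$ itself as a residual, after one or two snowy days. Hence no residual of $L$ is LTL-definable.

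Given finitely many safety languages, however, we can extend a word $u$ step by step until $u\Sigma^\omega$ lies inside or outside each of them. So every Boolean combination of safety and LTL-definable languages has an LTL-definable residual, and $L$ is not such a combination.

### 4.4 The Complexity of Exactness

To search for certificates, we bound the nesting of $\sharp$. The method of counting classes of an idempotent matrix is borrowed from the theory of distance automata (see Kirsten [11]).

**Lemma 20.** *$\mathcal M=\mathcal M_{2|Q|}$. A nondeterministic procedure generates exactly the members of $\mathcal M$ in space polynomial in $A$.*

*Proof sketch.* Encode profiles as relations on $2|Q|$ points. Each application of $\sharp$ that produces something new merges strongly connected components, and products cannot increase their number again. See Appendix A. ∎

For the lower bound, we show that exactness subsumes the separation problem of [14]. This also explains why Henckell's theorem enters. Let $\Gamma\subsetneq\Sigma$, let $D=\Sigma\setminus\Gamma$, and fix a letter $\dashv$ in $D$. A *block* of a trace is the longest word in $\Gamma^*$ directly preceding an occurrence of a letter from $D$.

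**Lemma 21.** *For disjoint regular $U,V\subseteq\Gamma^*$, the language $L=(UD)^*VD\,\Sigma^\omega$ is axiomatisable iff some FO-definable $Z\supseteq U$ is disjoint from $V$.*

*Proof.* Suppose $Z$ exists, and let $\tau\notin L$. If $\tau$ has a block outside $U$, the first such block is not in $V$, so a prefix of $\tau$ has no continuation in $L$. Otherwise $\tau$ violates the FO property *"some block is outside $Z$"*, which holds throughout $L$. In both cases, $\tau$ is not a model.

If no $Z$ exists, then for each $k$ the union of the $\equiv_k$-classes meeting $U$ also meets $V$. Choose $x_k\in U$ and $y_k\in V$ with $x_k\equiv_k y_k$. The trace $x_1{\dashv}\,x_2{\dashv}\cdots$ is outside $L$, and replacing $x_k$ by $y_k$ moves it into $L$. So it is a phantom. ∎

**Theorem 22.** *The following problem is PSPACE-complete, and remains so for deterministic automata.*

> *Input:* A Büchi automaton $A$.
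>
> *Output:* `yes` if $A$ is exact, `no` otherwise.

*Proof.* To find a certificate, guess $u$ letter by letter, storing only $X_u$, and guess $q$. Generate $(P,P')$ as a running product, using Lemma 20. The conditions of Definition 15 are graph searches. Lemma 16 and Savitch's theorem give the upper bound.

It is PSPACE-hard to decide whether a deterministic finite automaton accepts an FO-definable language $U\subseteq\Gamma^*$ [3]. Choose $AP$ with $|\Sigma|>|\Gamma|$ minimal, and apply Lemma 21 with $V=\Gamma^*\setminus U$. A deterministic automaton for $L$ restarts after each block in $U$, and enters a recurrent sink after any other block. ∎

## 5 Common Models of Several Belief States

In [8, 12], consequence is defined over finite Kripke structures. Each of these has an ultimately periodic trace, and each such trace is the only trace of some structure. By Observation 5, a union of supports is therefore consistent in that sense iff the languages intersect. This can be tested in NL for a fixed number of automata, and in PSPACE in general.

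The actual course of events need not be periodic, however. Agents whose beliefs are jointly inconsistent in this sense can all be right.

**Example 23.** Two agents believe that it rains infinitely often. The automaton of the first requires that eventually it rains only on odd days. That of the second requires that eventually it rains only on even days. The languages are disjoint, but the trace $\tau_0$ of Example 6 is a model of both.

Let $A_1,\dots,A_m$ have state sets $Q_1,\dots,Q_m$. Let $A$ be the disjoint union of these automata and of their synchronous product, the latter without recurrence states. We use the profiles of $A$. They are block diagonal, and the block on $Q_i$ is the corresponding profile of $A_i$.

**Lemma 24.** *$A_1,\dots,A_m$ have a common model iff there are $u\in\Sigma^*$, $M\in\mathcal M$ and $\bar q=(q_1,\dots,q_m)$ with $q_i\in X_u\cap Q_i$, such that $M(\bar q,\bar q)>0$ and $M$ accepts from each $\{q_i\}$.*

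*Proof.* Factorise a common model as in Lemma 12, and put $M=\bigvee T$. The LTL-definable set $uE^\omega$ meets each $\mathcal L(A_i)$, so $M$ accepts from each $X_u\cap Q_i$. Observation 13 gives $q_i\in X_u\cap Q_i$ such that $e(q_i,q_i)>0$ and $M$ accepts from $\{q_i\}$. The word $x_1$ labels a loop at every $q_i$, and hence at $\bar q$. So $M(\bar q,\bar q)>0$.

Conversely, let $W_k$ $k$-realise $M$, and choose $z_k\in W_k$ labelling a loop at $\bar q$. By Lemma 11, $uz_1z_2\cdots$ is a model of each $A_i$. ∎

The product is exponential in $m$, and we show that this cost is unavoidable. Let $N=2^n$ with $n\geq1$, and let $\Gamma_N$ be the set of *proper* subsets of $\mathbb Z_N$. A word $J_0\cdots J_{\ell-1}\in\Gamma_N^+$ is *aligned* if $(i\bmod N)\in J_i$ for all $i$.

**Lemma 25.** *Some FO sentence over $\Gamma_N$ holds on all words of odd length and on no aligned word of even length.*

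*Proof sketch.* An induction over $\mathrm{Sat}$ shows that FO determines the length of an aligned word up to a proper subgroup of $\mathbb Z_N$. Every proper subgroup consists of even residues. See Appendix B. ∎

We reduce from the *exponential corridor tiling problem*, which is EXPSPACE-complete [7]. An instance consists of a finite set of tiles, horizontal and vertical matching relations, a first tile, a last tile, and $n\ge1$ in unary. It asks whether some rectangle with $2^n$ columns can be tiled so that neighbours match and the first and last tiles are as prescribed.

**Lemma 26.** *From a tiling instance, one can compute in polynomial time $n+2$ Büchi automata that have a common model iff the instance is solvable.*

*Proof sketch.* As in Kozen's construction [13], several small automata share the work of checking a counter. They force the trace to list candidate tilings, of which the $i$-th is correct in column $i\bmod 2^n$. The counter is hidden from LTL in the parities of long repetitions. The last automaton demands a marker after an odd number of candidates, which the others forbid. A solution can be repeated indefinitely, so that LTL loses track of this parity. Without a solution, Lemma 25 recovers it. See Appendix B. ∎

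**Theorem 27.** *The following problem is EXPSPACE-complete. For each fixed $m\ge2$, it is PSPACE-complete.*

> *Input:* Büchi automata $A_1,\dots,A_m$.
>
> *Output:* `yes` if some trace satisfies $\mathcal S(A_1)\cup\dots\cup\mathcal S(A_m)$, `no` otherwise.

*Proof.* By Lemmas 20 and 24, space polynomial in $A$ suffices. This gives both upper bounds. Lemma 26 gives EXPSPACE-hardness.

For fixed $m$, it suffices to treat $m=2$. Take $U$ and $V=\Gamma^*\setminus U$ as in Theorem 22, and consider automata for $\Sigma^*D(UD)^\omega$ and $\Sigma^*D(VD)^\omega$. If $U$ is FO-definable, these languages are LTL-definable and disjoint, so there is no common model. Otherwise take $x_1{\dashv}\,x_2{\dashv}\cdots$ from the proof of Lemma 21. It lies in the first language. Replacing $x_j$ by $y_j$ for all $j\ge k$ gives an $\equiv_k$-equivalent trace in the second. ∎

## 6 Conclusion

A Büchi automaton accepts all models of its beliefs exactly when its language is a finite conjunction of rules, and this property is PSPACE-complete. Contraction need not preserve it. Distance-based preferences should therefore be measured to the accepted language. That language depends only on the theory, and the construction of [8] applies to it unchanged.

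We have treated the satisfiability of a union of supports over arbitrary traces. The corresponding entailment problem asks whether $\mathrm{Mod}(A_1)\cap\mathrm{Mod}(A_2)\subseteq\mathrm{Mod}(A_3)$. Our witnesses can show that a trace is a model, or that it is rejected, but they do not show that it fails to be a model. We leave the decidability of this problem open.

## A Proofs for Section 4

**Proof of Lemma 20.** Encode a profile $M$ by the Boolean block matrix
$$\begin{pmatrix}[M>0]&[M=2]\\0&[M>0]\end{pmatrix}.$$
The encoding is injective and preserves sums and products. So we may work with relations on $\nu=2|Q|$ points.

Let $G$ be an idempotent relation. Call a point $a$ *looping* if $a\,G\,a$. Being $G$-related in both directions is an equivalence on the looping points. Let $c(G)\le\nu$ be its number of classes, and put $c(M)=c(M^\pi)$ for arbitrary $M$. Whenever $a\,G\,b$, there is a looping $t$ with $a\,G\,t\,G\,b$. Indeed, $G=G^{\nu+2}$, and a path of that length repeats an inner point.

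*Claim 1. If $G$ is idempotent and $M=\alpha G\beta$ for relations $\alpha,\beta$, then $c(M)\le c(G)$.*

Write $M^\pi=\alpha G\beta'$. From each class of $M^\pi$ choose a point $a$. There is a $G$-looping $t_a$ with $a\,(\alpha G)\,t_a$ and $t_a\,(G\beta')\,a$. If $t_a$ and $t_b$ lie in the same class of $G$, then $a\,M^\pi\,b$ and $b\,M^\pi\,a$. So the classes of $M^\pi$ inject into those of $G$.

*Claim 2. If $M^\sharp\neq M^\pi$, then $c(M^\sharp)<c(M)$.*

Let $G=M^\pi=M^m$. For both $G$ and $M^\sharp$, the looping points are the points on $M$-cycles. Since $G\subseteq M^\sharp$, the classes of $G$ refine those of $M^\sharp$. Suppose they coincide. We show $GM\subseteq G$, which implies $M^\sharp=G$.

Let $a\,(GM)\,b$. Choose a looping $t$ with $a\,G\,t$ and $t\,(GM)\,b$. Let $t'$ precede $t$ on an $M$-cycle. The points $t,t'$ lie in one class of $M^\sharp$, and hence in one class of $G$. Thus $t\,G\,t'\,M\,t$. Repeating this loop $m-1$ times gives $t\,(GM)^m\,b$. As $(GM)^m=G$, we obtain $a\,G\,b$. This proves the claim.

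Put $\mathcal M_{-1}=\emptyset$. We show by induction that $c(M)\le\nu-i$ for all $M\in\mathcal M_i\setminus\mathcal M_{i-1}$. The case $i=0$ is clear. Since $\mathcal M_i$ is closed under products, any $M\in\mathcal M_{i+1}\setminus\mathcal M_i$ has a factor $K^\sharp\notin\mathcal M_i$ with $K\in\mathcal M_i$. Then $K\notin\mathcal M_{i-1}$ and $K^\sharp\neq K^\pi$. The two claims give
$$c(M)\le c(K^\sharp)<c(K)\le\nu-i .$$
Since $c$ is non-negative, $\mathcal M=\mathcal M_\nu$.

To generate a member of $\mathcal M_0$, multiply profiles of guessed letters. For $\mathcal M_{i+1}$, keep a running product and multiply it by recursively generated $K\in\mathcal M_i$ or by their $K^\sharp$. To compute $K^\sharp$, run through the powers of $K$ until one is idempotent, and then take the maximum of the following powers until it recurs. Each of the $\nu+1$ levels stores a constant number of profiles. ∎

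## B Proofs for Section 5

**Proof of Lemma 25.** Map $J_0\cdots J_{\ell-1}$ to $(Y,\ell\bmod N)$, where $Y=\{j\in\mathbb Z_N\mid j+i\in J_i\text{ for all }i<\ell\}$. This is a morphism $g$ for the product
$$(Y,a)(Y',a')=(Y\cap(Y'-a),\ a+a').$$
Let $H$ be a subgroup of $\mathbb Z_N$, let $c\in\mathbb Z_N$, and let $I\subsetneq\mathbb Z_N$ satisfy $I+H=I$. Say that $(H,c,I)$ *bounds* $T$ if every $(Y,a)\in T$ has $Y\subseteq I$ and $a\in c+H$. We show that every $T\in\mathrm{Sat}$, formed in the image of $g$, has a bound.

- *Singletons.* The set $\{(Y,a)\}$ is bounded by $(\{0\},a,Y)$. Here $Y$ is proper because $Y\subseteq J_0$.
- *Products.* Let $(H,c,I)$ bound $T$ and $(H',c',I')$ bound $T'$. The subgroups of $\mathbb Z_N$ form a chain. If $H'\subseteq H$, then $(H,c+c',I)$ bounds $TT'$. If $H\subseteq H'$, then $I'-a=I'-c$ for all $a\in c+H$, so $(H',c+c',I'-c)$ bounds $TT'$.
- *Iteration.* Let $(H,c,I)$ bound $T$. Put $H^*=H+\langle c\rangle$ and $I^*=\bigcap_{0\le j<N}(I-jc)$. The set $I^*$ is proper and $H^*$-invariant. Every element of $T^\sharp$ is a product of at least $N$ elements of $T$, so $(H^*,0,I^*)$ bounds $T^\sharp$.

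Take $k$ from Theorem 3. For every $\equiv_k$-class $E$, the set $g(E)$ has a bound $(H,c,I)$. If $E$ contains an aligned word, then $0\in I$, so $H\subseteq I\neq\mathbb Z_N$. Thus $H$ contains only even residues, and the lengths of all words in $E$ have the same parity. The required sentence defines the union of the classes that contain a word of odd length. ∎

**Proof of Lemma 26.** Let $N=2^n$. Choose $AP$ just large enough that $\Sigma$ has distinct letters for the tiles and for $0,1,o,\dashv,\star$.

*The encoding.* A *cell* is a word $b_1o^{\ell_1}\cdots b_no^{\ell_n}t$, where $b_i\in\{0,1\}$, $\ell_i\ge1$ and $t$ is a tile. Its *address* has the binary digits $b_i$, and its *tag* has the digits $\ell_i\bmod2$. In both, the least significant digit comes first.

A *round* is a sequence of cells followed by $\dashv$, such that:

- the addresses run through $0,\dots,N-1$ one or more times, each time forming a row;
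- all cells have the same tag;
- horizontal neighbours match, and the first and last tiles are as prescribed.

A word *passes column $j$* if any two successive cells with address $j$ in it match vertically. This is an FO property, and it does not depend on tags. The instance is solvable iff some round passes all columns.

A trace is *valid* if it is an infinite sequence of rounds in which the $i$-th round, counted from $0$, has tag $i\bmod N$ and passes column $i\bmod N$. In addition, a letter $\star$ may follow a round whenever the number of completed rounds is even.

*The automata.* We build deterministic automata $C_0,\dots,C_n$ in which all states are recurrent and a failed check blocks the run.

For $1\le i\le n$, the automaton $C_i$ stores the $i$-th digits of the previous address and tag, and for each whether all lower digits were $1$. With these, it checks the $i$-th digits of the next cell. The address must increase by one modulo $N$. The tag must do so across $\dashv$, and stay unchanged otherwise.

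The automaton $C_0$ checks the format, the placement of $\star$, that the first cell has address and tag $0$, and that each round ends at address $N-1$. It checks the first and last tiles and the horizontal matches. Finally, within each round it checks vertical matches between successive cells whose address equals their tag, a condition it tests digit by digit. It stores a digit counter, two tiles and a constant number of bits.

These automata have polynomial size, and they are exact because their languages are safety languages. A trace with infinitely many $\dashv$ is valid iff they all accept it.

The last automaton $A_\star$ accepts the traces that have infinitely many $\dashv$ and in which some $\star$ is preceded by an odd number of $\dashv$. Having infinitely many $\dashv$ is an LTL property, so all models of $A_\star$ have it. Hence the common models of $C_0,\dots,C_n,A_\star$ are exactly the valid models of $A_\star$.

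*Solvable instances.* Take a round that passes all columns. For $k\ge1$ and $j\in\mathbb Z_N$, let $v_{k,j}$ be this round with every exponent $\ell_i$ reset to $2^k$ or $2^k+1$ so that the tag is $j$. Put
$$z_k=(v_{k,0}\cdots v_{k,N-1})^{2^k}\star .$$
The trace $\tau=z_1z_2\cdots$ is valid. By Proposition 1, $v_{k,j}\equiv_k v_{k,0}$ for all $j$, and therefore $z_k\equiv_k v_{k,0}z_k$. Replacing $z_k$ by $v_{k,0}z_k$ in $\tau$ gives a trace accepted by $A_\star$. So $\tau$ is a common model.

*Unsolvable instances.* In an arbitrary trace, consider for each $\dashv$ the factor since the previous $\dashv$, or since the start. Label the $\dashv$ with the set of columns this factor passes, using $\emptyset$ instead if it passes all of them. The labels lie in $\Gamma_N$, and each is FO-definable. Let $\zeta$ be the sentence of Lemma 25. Then the following property is FO-definable:

> For some $\star$, the labels of the preceding letters $\dashv$ form a non-empty word satisfying $\zeta$.

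It holds throughout $\mathcal L(A_\star)$, so $A_\star$ supports an equivalent formula. In a valid trace no round passes all columns, because the instance is unsolvable. The labels before each $\star$ therefore form an aligned word of even length, and the property fails. So no valid trace is a model of $A_\star$. ∎
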